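# A Logarithmic Additive Approximation for the Maximum Resource Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum resource (or lazy) bin packing problem asks for a packing of weighted items into as many bins as possible, such that no item fits into an earlier bin. Equivalently, it asks for the input order on which First-Fit performs worst. The best previous guarantee that we know of is an asymptotic ratio of 80/71. We give a randomized algorithm that runs in expected polynomial time and uses at least OPT − O(log OPT) bins on every instance. It rests on a set packing formulation that is exact up to one bin, and on a new procedure for rounding its linear relaxation. We also give a deterministic polynomial-time algorithm with absolute ratio 3/2, which is optimal unless P = NP. Finally, we show that a constant additive error is impossible unless P = NP, and that an error of o(log OPT) would carry over to classical bin packing with items larger than a quarter of a bin.

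## 1. Introduction

In the classical *Bin Packing Problem* (BP) we are given an integer capacity $C$ and items $I=\{1,\dots,n\}$ with integer weights $1\le w_i\le C$. The items must be partitioned into as few bins of weight at most $C$ as possible. We write $w(S)=\sum_{i\in S}w_i$. The *First-Fit* heuristic puts each item into the first bin that has room for it, and opens a new bin if there is none. This article concerns the "lazy" counterpart of BP.

**Definition 1** (Lazy Sequence). *A sequence $(B_1,\dots,B_m)$ of disjoint nonempty subsets of $I$ is* lazy *if*
$$w(B_j)+w_i>C\qquad\text{for all } j<l \text{ and } i\in B_l .$$
*It is* proper *if, in addition, $w(B_j)\le C$ for all $j$.*

**Definition 2** (Maximum Resource Bin Packing (MRBP)). *A* solution *is a proper lazy sequence that contains all items. The MRBP asks for a solution with the largest number of bins. This number is denoted by* OPT.

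Thus every bin is a maximal knapsack packing of the items that earlier bins have left over. Every run of First-Fit produces a solution, and every solution arises by presenting its items to First-Fit bin by bin. Hence OPT is the number of bins that First-Fit uses on the worst order of the items. For $C=10$ and weights $(4,4,6,6)$, for instance, BP needs two bins while $\mathrm{OPT}=3$. In scheduling terms, a worker who is paid by the day wants to spread jobs over many days, but may go home only when no remaining job fits into the current day.

**Literature Overview** Furini, Ljubić and Sinnl [6] solve the minimum-cost maximal packing of a single knapsack by dynamic programming. They close by asking for solution properties and exact methods for other lazy problems, of which lazy bin packing is the first they name. Ciccarelli et al. [3] show that, with general costs, maximality makes even the single-knapsack problem inapproximable.

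The MRBP was introduced by Boyar et al. [2]. They proved that First-Fit-Increasing, which takes the items in order of nondecreasing weight, has asymptotic ratio $6/5$. Lin, Yang and Xu [13] lowered the ratio to $80/71$ in 2006, and Gai and Zhang [7] proved hardness results for lazy packing and covering. Asymptotic approximation schemes exist for bin covering [4, 10] and for lazy bin covering [14]. For the MRBP we know of no such scheme, and of no ratio below $80/71$.

Much more is known about BP. Karmarkar and Karp [11] achieved additive error $O(\log^2\mathrm{OPT})$, and Hoberg and Rothvoss [9] achieved $O(\log \mathrm{OPT})$. A constant error was recently shown to be NP-hard to achieve [16], and quantitative lower bounds followed in [5, 17].

The methods for BP do not apply directly to the MRBP. The weight of a lazy bin is bounded from both sides, and the lower bound depends on the other bins. Small items cannot be postponed either, because a single one forces all earlier bins to be almost full.

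**Our Contribution** We obtain for the MRBP the additive guarantee that [9] gives for BP. Below, $z$ is the value of the linear program of Section 3. Inside $O(\cdot)$, $\log t$ stands for $\log(2+t)$.

**Theorem 1.** *Every MRBP instance satisfies $z-O(\log z)\le \mathrm{OPT}\le z+1$. A randomized algorithm finds, in expected polynomial time, a solution with at least $\mathrm{OPT}-O(\log\mathrm{OPT})$ bins.*

**Theorem 2.** *A solution with at least $\mathrm{OPT}-1$ bins can be found deterministically in time $2^{O(\mathrm{OPT}^2\log \mathrm{OPT})}$ times a polynomial in the input size. A solution with at least $\frac23\mathrm{OPT}$ bins can be found in deterministic polynomial time. Unless P = NP, the constant $\frac23$ cannot be increased.*

**Theorem 3.** *The following hold already for MRBP instances in which all weights exceed $C/6$.*

1. *Unless P = NP, no deterministic polynomial-time algorithm has additive error $o(\log^*\mathrm{OPT})$.*
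2. *There are instances with arbitrarily large $z$ and $z-\mathrm{OPT}=\Omega(\sqrt{\log z/\log\log z})$.*
3. *A polynomial-time algorithm with additive error $o(\log \mathrm{OPT})$ would yield one for BP with items larger than a quarter of the capacity.*

Theorem 1 is the main result. Parts 1 and 2 of Theorem 3 transfer the lower bounds of [5] and [17] through a reduction from BP.

Section 2 removes the capacity constraints and the interaction between bins, and Section 3 gives the resulting formulation. Section 4 contains the rounding algorithm. Theorems 2 and 3 are proved in Sections 5 and 6, and Section 7 concludes.

## 2. Solution Properties for the MRBP

For a single knapsack with costs equal to weights, the capacity constraint is redundant [6, Proposition 3]. We first show that the same holds for all bins of the MRBP at once.

**Proposition 1.** *From a lazy sequence of length $m$, one can compute in polynomial time a solution with at least $m$ bins.*

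*Proof.* We prove the following claim by induction on $k\ge0$. If $(B_1,\dots,B_k)$ is a proper lazy sequence and $X$ is a further, disjoint set with $w(X)>C$, then some of these items form a proper lazy sequence of length $k+1$.

Delete lightest items from $X$ until $w(X)\le C$. Let $a$ be the last item deleted and let $g=C-w(X)$. Then $X\neq\emptyset$, and $a$ and all items of $X$ weigh more than $g$. If no $B_l$ has an item of weight at most $g$, put $X$ in front of the sequence.

Otherwise let $B_l$ be the last set with such an item. Move items from $B_l$ to $X$ as long as one fits, and then add $a$ to $B_l$. Call the resulting sets $X'$ and $B'$. The sequence
$$(B_1,\dots,B_{l-1},X',B',B_{l+1},\dots,B_k)$$
is lazy, for three reasons:

- The items of $X\cup\{a\}$ are heavier than some item of $B_l$, so they do not fit into $B_1,\dots,B_{l-1}$.
- No later item fits into $X'$, by construction and by the choice of $l$.
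- We have $w(B')\ge w(B_l)-g+w_a>w(B_l)$.

Only $B'$ can exceed the capacity. If it does, apply the induction hypothesis to $(B_{l+1},\dots,B_k)$ and $B'$, and append the result to $(B_1,\dots,B_{l-1},X')$. This proves the claim.

Now process the given sequence from back to front. A set of weight at most $C$ is put in front, and a heavier set is inserted by the claim. This gives a proper lazy sequence of length $m$. Adding the unused items by First-Fit keeps it proper and lazy. □

**Definition 3** (Blocking Set). *For a nonempty set $S\subseteq I$ let $\varphi(S)=w(S)+\min_{i\in S}w_i$. The set is* blocking *if $\varphi(S)>C$. The maximum number of disjoint blocking sets is denoted by $\nu$.*

A set stays blocking when an item is replaced by a heavier one. It need not stay blocking when an item is added: for $C=10$, the weights $\{4,4\}$ are blocking and $\{4,4,1\}$ are not.

**Proposition 2.** *We have $\nu\le\mathrm{OPT}\le\nu+1$. In polynomial time, $m$ disjoint blocking sets can be turned into a solution with at least $m$ bins, and a solution with $m$ bins can be turned into $m-1$ disjoint blocking sets.*

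*Proof.* Disjoint blocking sets, sorted by nondecreasing minimum weight, form a lazy sequence. Proposition 1 then gives the first conversion.

Conversely, let $(B_1,\dots,B_m)$ be a solution and let $t_j$ be the least weight in $B_j\cup\dots\cup B_m$. Then $t_1\le\dots\le t_m$, and $w(B_j)+t_{j+1}>C$ for $j<m$. If $t_j=t_{j+1}$, then $B_j$ is already blocking.

Let $j_1<\dots<j_r=m$ be the remaining indices. Each $B_{j_s}$ contains an item $a_s$ of weight $t_{j_s}$, and $w_{a_{s+1}}=t_{j_s+1}$ for $s<r$. Discard $B_m$, and for each $s<r$ replace $a_s$ by $a_{s+1}$ in $B_{j_s}$. The sets remain disjoint. All items of the new set weigh at least $w_{a_s}$, so its $\varphi$-value is at least $w(B_{j_s})+w_{a_{s+1}}>C$. □

## 3. An ILP Formulation for the MRBP

Let $\mathcal S$ be the family of blocking sets. By Proposition 2, the following integer linear program solves the MRBP up to one bin:
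$$\max\Big\{\sum_{S\in\mathcal S}x_S\;:\;\sum_{S\ni i}x_S\le1\ \ \forall i\in I,\quad x_S\in\mathbb Z_{\ge0}\Big\}.\tag{1}$$
Let $z\le n$ be the value of its LP-relaxation. Then $\mathrm{OPT}\le z+1$.

The pricing problem asks for a blocking set of least total price, given prices $y_i\ge0$. A blocking set of weight above $C$ stays blocking when its lightest item is removed, so it suffices to consider sets that fit into a bin. The dynamic program of [6] then solves the pricing problem in $O(nC)$ time. It scans the items from heaviest to lightest and, before inserting item $i$, inspects the subsets with weight in $[C-2w_i+1,\,C-w_i]$. To obtain polynomial time, we use approximate pricing and the standard multiplicative weights method (see, e.g., [8]).

**Proposition 3.** *A solution of the LP-relaxation of (1) with value at least $z-1$ and at most $n$ nonzero entries can be computed in polynomial time.*

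*Proof.* Once the lightest item $i$ is fixed, pricing is a minimum knapsack problem with demand $C+1-2w_i$, over the other items of weight at least $w_i$. This problem has an FPTAS [12]. If it is infeasible for every $i$, then $z=0$.

Otherwise let $\varepsilon=1/(3n)$ and $T=9n^4$, and start with all $y_i=1$. Repeat the following $T$ times: find a blocking set whose price is within a factor $1+\varepsilon$ of the minimum, and multiply the prices of its items by $1+\varepsilon$.

The minimum price is at most $y(I)/z$, so each step multiplies $y(I)$ by at most $1+\varepsilon(1+\varepsilon)/z$. If the most frequently used item is used $u$ times, then
$$\frac{u\varepsilon}{1+\varepsilon}\le u\ln(1+\varepsilon)\le\ln n+\frac{T\varepsilon(1+\varepsilon)}z\le\frac{T\varepsilon(1+2\varepsilon)}z .$$
Giving each of the $T$ chosen sets the value $1/u$ is feasible, and the total is $T/u\ge(1-3\varepsilon)z\ge z-1$. Finally, take a basic optimal solution on the chosen columns. □

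## 4. A New Rounding Algorithm with Additive Error $O(\log \mathrm{OPT})$

A *pattern* $p$ is a finite nonempty multiset of positive numbers, called *slots*. It is *blocking* if $\varphi(p)=w(p)+\min p>C$, where $w(p)$ is the sum of its slots. Slots of size zero are deleted whenever they arise, which does not decrease $\varphi$.

For patterns with multiplicities $x_p\ge0$, let $|x|=\sum_px_p$. Their *demand* is
$$D(\theta)=\sum_p x_p\cdot|\{s\in p:s\ge\theta\}|,\qquad\theta>0 .$$
The demand of any subcollection of the slots is defined in the same way. The family is *feasible* if $D(\theta)\le|\{i:w_i\ge\theta\}|$ for all $\theta>0$. Every solution of the LP-relaxation of (1) gives a feasible family.

Replacing a nonempty part $A$ of a pattern by a nonempty multiset $A'$ is *safe* if
$$w(A')\ge w(A)+(\min A-\min A')^+ ,$$
where $t^+=\max\{t,0\}$. A safe replacement does not decrease $\varphi$.

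Most of this section is devoted to the following result.

**Proposition 4.** *There is an absolute constant $c_0$ with the following property. Given $M$ blocking patterns with multiplicities $x\in[0,1]^M$, one can compute in expected polynomial time $M$ blocking patterns with multiplicities $x'\in[0,1]^M$ such that*

1. *the demand does not increase at any $\theta>0$;*
2. *$|x|-c_0\le|x'|\le|x|$;*
3. *at most $M/2$ entries of $x'$ are fractional.*

The plan of halving the fractional support at constant cost by partial coloring is due to Hoberg and Rothvoss [9]. They merge items into containers and compare containers by total weight. Such a comparison forgets the lightest item, on which $\varphi$ depends. We instead let patterns exchange slots within short intervals of sizes. We preserve both the number and the weight of the slots involved, so a small reserve of larger slots suffices to repair all patterns.

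### 4.1 Four Auxiliary Results

A *test* is a pair $(v,\lambda)$ with $v\in\mathbb R^M$ and $\lambda\ge0$. Its *cost* is $e^{-\lambda^2/16}$. Given $x$, a vector $x'$ *passes* the test if $|\langle v,x'-x\rangle|\le\lambda\|v\|_2$. Preserving a linear function exactly is thus a test of cost 1.

**Lemma 1** (Lovett and Meka [15], as stated in [9, Theorem 1]). *Given $x\in[0,1]^M$ and tests of total cost at most $M/16$, one can find in randomized polynomial time a vector $x'\in[0,1]^M$ that passes all tests and has at least half of its entries in $\{0,1\}$.*

The second lemma creates the reserve.

**Lemma 2.** *Let $j\ge1$ be an integer and let $\Delta>0$. One can decrease the multiplicities by at most $\Delta$ in total and find $\Theta\ge0$ with the following properties. The demand drops by at least $j\Delta$ on $(0,\Theta]$, and every pattern that keeps a positive multiplicity has fewer than $j$ slots larger than $\Theta$.*

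*Proof.* List the patterns with at least $j$ slots in nonincreasing order of their $j$-th largest slot. If their total multiplicity is at most $\Delta$, remove them all and put $\Theta=0$. Otherwise remove multiplicity $\Delta$ from the front of the list, and let $\Theta$ be the $j$-th largest slot of the last pattern touched. □

The third lemma is a finite form of the classical characterization of the increasing convex order (see Strassen [18]).

**Lemma 3.** *Let $\mu$ be a measure on $\mathbb R$ with finite support. Let finitely many pairs $(m_g,a_g)$ be given, where $m_g\ge0$ and $\sum_gm_g\le\mu(\mathbb R)$. Suppose that*
$$\sum_gm_g(a_g-\theta)^+\le\int(s-\theta)^+\,d\mu(s)\qquad\text{for all }\theta\in\mathbb R.\tag{2}$$
*Then linear programming finds measures $\mu_g$ with $\sum_g\mu_g\le\mu$, $\ \mu_g(\mathbb R)=m_g$ and $\int s\,d\mu_g\ge m_ga_g$.*

*Proof.* Suppose this linear system is infeasible. Farkas' lemma gives numbers $u_g\in\mathbb R$, $v_g\ge0$ and $y(s)\ge0$ such that $u_g+v_gs\le y(s)$ on the support of $\mu$, and $\sum_gm_g(u_g+v_ga_g)>\int y\,d\mu$.

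The function $f(s)=\max\{0,\max_g(u_g+v_gs)\}$ is a nonnegative constant plus a nonnegative combination of functions $(s-\theta)^+$. Hence
$$\sum_gm_g(u_g+v_ga_g)\le\sum_gm_gf(a_g)\le\int f\,d\mu\le\int y\,d\mu,$$
a contradiction. □

The last lemma chooses the intervals within which slots are exchanged. Its balancing step is borrowed from quadtree meshing [1]. All intervals are open on the left and closed on the right.

**Lemma 4.** *Given a multiset of $N$ points in $(0,\Theta]$ and integers $r,b\ge1$, one can partition $(0,\Theta]$ into at most $3rN/b+1$ intervals such that*

1. *each interval except the last is at most four times as long as its right neighbor;*
2. *when an interval is cut into $2^r$ equal cells, at most one cell contains more than $b$ points.*

*Proof.* We use dyadic subintervals of $(0,\Theta]$. Call such an interval *crowded* if it contains more than $b$ points, a *fork* if both its halves are crowded, and *bad* if it violates property 2. Any $f\ge1$ forks yield $f+1$ disjoint crowded intervals, so there are at most $N/b$ forks. A bad interval is a fork or lies fewer than $r$ levels above one. The number $n_{\rm bad}$ of bad intervals is therefore at most $rN/b$.

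Start with $(0,\Theta]$. As long as some interval violates property 1 or 2, bisect it. Call the bisection *forced* if the interval is not bad. When the bisection of $(t-\ell,t]$ is forced, the intervals $(t,t+\ell/2]$ and $(t,t+\ell/4]$ have already been bisected. Both are left halves of dyadic intervals.

At any moment, let $\Lambda$ be the number of bisected left halves, and let $F$ be the number of these whose bisection was forced. Distinct left halves have distinct right endpoints, so $2F\le\Lambda\le F+n_{\rm bad}$. Hence $\Lambda\le2n_{\rm bad}$. The map $(t-\ell,t]\mapsto(t,t+\ell/2]$ is injective, so there are at most $\Lambda$ forced bisections altogether. The process thus stops after at most $3n_{\rm bad}$ bisections. □

### 4.2 Rounding One Class of Slots

The next lemma is the core of the algorithm. Its error, of order $q^{12}$, is much smaller than the $q^{13}$ slots that a single pattern may contribute.

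**Lemma 5.** *Let $q\ge2^{11}$ be a power of two. Consider at most $M$ patterns with multiplicities $x_p\in[0,1]$. In each pattern let at most $q^{13}$ slots be marked, all of size at most $\Theta$. One can construct tests of total cost at most $8M/q+4q^2$ with the following property.*

*If multiplicities $x'_p\in[0,1]$ pass the tests, then the marked slots can be safely replaced by slots of size at most $\Theta$, so that their new demand under $x'$ exceeds their old demand under $x$ by at most $106\,q^{12}$ at every $\theta>0$.*

*Proof.* In this proof, "slot" means "marked slot".

*Buckets, cells and pieces.* Apply Lemma 4 to the at most $Mq^{13}$ slots, with $2^r=q^2$ and $b=q^{18}$. Call the resulting intervals *buckets*. Each bucket consists of $q^2$ equal *cells*. At most one of these is *crowded*, meaning that it contains more than $q^{18}$ slots.

Sort all slots by size, breaking ties arbitrarily. Cut the slots of each cell into consecutive *pieces* of $q^{14}$ slots, allowing one shorter piece per cell. Since $3r\le q^2$, the number of pieces is at most
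$$\frac Mq+q^2\Big(\frac{3rM}{q^5}+1\Big)\le\frac{2M}q+q^2 .$$
The slots that one pattern has in one piece form a *group*. A group, and each of its slots, is *thick* if the group has at least $q^8$ slots, and *thin* otherwise.

*The tests.* Count every slot with the multiplicity of its pattern. For each piece we impose:

- (T1) the number of thick slots is preserved;
- (T2) the total weight of thick slots is preserved;
- (T3) the number of thin slots is preserved;
- (T4) for each $j$, the test $(v,q)$, where $v_p$ is the number of slots of $p$ among the $j$ largest thin slots of the piece.

The tests (T4) of one piece cost at most $q^{14}e^{-q^2/16}\le1$. So each piece costs at most 4, which gives the stated total. Now let $x'$ pass all tests.

*Thin slots.* These are left unchanged. The thin slots of size at least $\theta$ consist of all thin slots of some pieces, together with the largest thin slots of at most one further piece. Each vector in (T4) satisfies $\|v\|_2^2\le q^8\cdot q^{14}$. By (T3) and (T4), the demand of the thin slots grows by at most $q\cdot q^{11}=q^{12}$.

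The thick groups are treated bucket by bucket. Fix a bucket $(\alpha,\beta]$ of length $\ell$ and put $\tau=\beta+\ell/4$. For a group $g$, let $c_g$ be its number of slots, and let $x_g$ and $x'_g$ be the two multiplicities of its pattern.

*Thick groups outside the crowded cell.* The bucket has at most $q^2q^{18}/q^8=q^{12}$ such groups. The sums in this step range over them. With $\delta_s$ denoting a unit mass at $s$, we apply Lemma 3 to
$$\mu=\sum_gx_g\sum_{s\in g}\delta_s+16q^{12}\delta_\tau,\qquad m_g=x'_gc_g,\qquad a_g=\frac{w(g)+\ell}{c_g}.$$
The condition on the total mass follows from (T1). Since $a_g\le\beta+\ell/8$, condition (2) is trivial for $\theta\ge\beta+\ell/8$.

Let $\theta<\beta+\ell/8$. If all slots of a piece are at least $\theta$, or all are at most $\theta$, then $(s-\theta)^+$ is affine on that piece. By (T1) and (T2), its sum over the thick slots of the piece is then the same under $x$ and $x'$. At most one piece is of neither kind. That piece has at most $q^{14}$ slots, each with $(s-\theta)^+\le\ell/q^2$. Therefore
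$$\sum_gm_g(a_g-\theta)^+\le\sum_gx'_g\sum_{s\in g}(s-\theta)^++q^{12}\ell\le\sum_gx_g\sum_{s\in g}(s-\theta)^++2q^{12}\ell .$$
As $16q^{12}(\tau-\theta)\ge2q^{12}\ell$, condition (2) holds.

Let $\mu_g$ be the measures given by Lemma 3. If $x'_g>0$, replace $g$ by the multiset that has, for every $\theta>0$, exactly
$$\big\lceil \mu_g([\theta,\infty))/x'_g\big\rceil$$
slots of size at least $\theta$. This multiset has $c_g$ slots, all in $(\alpha,\tau]$. Integrating over $\theta$ shows that it weighs at least $w(g)+\ell$. The minimum drops by less than $\ell$, so the replacement is safe.

By (T1), the demand of these groups is unchanged for $\theta\le\alpha$. On $(\alpha,\tau]$ it is at most $\mu([\theta,\infty))+q^{12}$, which is an increase of at most $17q^{12}$. Above $\tau$ it is zero.

*Thick groups in the crowded cell.* Suppose that $(\gamma,\gamma+\ell/q^2]$ is a crowded cell of the bucket. List its thick groups piece by piece, starting with the highest piece. Select the shortest initial segment of the list whose *mass* $\sum x'_gc_g$ is at least $q^{14}$, or the whole list if there is no such segment. The selected mass is at most $2q^{14}$.

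We claim that the demand of the unselected groups under $x'$ is at most the demand of all thick groups of the cell under $x$. Fix $\theta$ such that some unselected group has a slot of size at least $\theta$. Let $\Pi$ be the lowest piece of the cell that has a slot of size at least $\theta$. All selected groups lie in $\Pi$ or above, and their mass is at least $q^{14}$. This is at least the old thick mass of $\Pi$. By (T1), the mass of the unselected groups in $\Pi$ and above is therefore at most the old thick mass of the pieces of the cell strictly above $\Pi$. All slots of those pieces are at least $\theta$, which proves the claim.

Leave the unselected groups unchanged. Replace each selected group $g$ by $j_g=\lceil8c_g/q^2\rceil\le9c_g/q^2$ slots of size $\tau$ and $c_g-j_g$ slots of size $\gamma$. The new weight is at least $c_g\gamma+2c_g\ell/q^2$. The old weight is at most $c_g\gamma+c_g\ell/q^2$, and the minimum drops by at most $\ell/q^2$. So the replacement is safe.

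The thick demand of the cell is unchanged for $\theta\le\gamma$ and is zero above $\tau$. By the claim, on $(\gamma,\tau]$ it grows by at most $\sum x'_gj_g\le18q^{12}$.

*Summing up.* The thick groups of a bucket increase the demand by at most $35q^{12}$, and only on $(\alpha,\tau]$. By property 1 of Lemma 4, every $\theta$ lies in at most two such intervals. Together with the thin slots, the increase is at most $71q^{12}$.

Only the last bucket can create slots larger than $\Theta$. These have size $\tau\le5\Theta/4$ and total multiplicity at most $35q^{12}$. Replace each of them by two slots of size $\Theta$. This is safe because $2\Theta\ge\tau+(\tau-\Theta)$, and it adds at most $35q^{12}$ to the demand. The total increase is at most $106q^{12}$. □

### 4.3 The Complete Algorithm

*Proof of Proposition 4.* If $M$ is below a suitable absolute constant, take $x'=0$. Otherwise put $K_k=2^{13k}$, and let $L\ge10$ be the least integer with $K_L\ge M$. Rank the slots of each pattern from largest to smallest, starting with rank 1, and divide them into classes as in Table 1. For each class in turn, apply Lemma 2 with the parameters shown.

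| class | ranks | $j$ | $\Delta$ | reserve $j\Delta$ |
|---|---|---|---|---|
| head | $[1,K_{10})$ | $1$ | $100K_{10}$ | $100K_{10}$ |
| $k=11,\dots,L$ | $[K_{k-1},K_k)$ | $K_{k-1}$ | $2^{20-k}$ | $128\cdot2^{12k}$ |
| tail | $[K_L,\infty)$ | $K_L$ | $2$ | at least $2M$ |

Table 1: The classes of slots and their reserves.

The sum of all values $\Delta$ is bounded by an absolute constant. Each class now has its own threshold $\Theta$. In the surviving patterns, all slots of the class are at most $\Theta$, and the demand has dropped on $(0,\Theta]$ by the reserve of the class. It therefore suffices to keep the increase caused by each class within its own reserve.

If at most $M/2$ patterns survive, we are done. Otherwise let $x$ now denote the multiplicities of the survivors. We impose one test that preserves $|x|$, together with the following tests for the nonempty classes.

*Head.* Sort the head slots and cut them into consecutive pieces of $100K_{10}$ slots, the last possibly shorter. Preserve the number of slots in each piece, counted with multiplicities. These tests cost at most $M/100+1$. Any threshold $\theta$ splits at most one piece, so the demand grows by at most $100K_{10}$.

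*Class $k$.* Use Lemma 5 with $q=2^k$. The tests cost at most $8M/2^k+4^{k+1}$. After the replacements, the demand has grown by at most $106\cdot2^{12k}$.

*Tail.* Let $v_p$ be the weight of the tail of $p$, and let $D_{\rm tail}$ be the demand of all tails under $x$. With one test, preserve
$$V=\sum_px_pv_p=\int_0^\Theta D_{\rm tail}(\theta)\,d\theta .$$
Replace each nonempty tail by the multiset that has $\lfloor v_pD_{\rm tail}(\theta)/V\rfloor$ slots of size at least $\theta$, for every $\theta>0$. Then add two slots of size $\Theta$. The new tail weighs at least $v_p-\Theta+2\Theta$, so the replacement is safe. Since $\sum_p x'_pv_p=V$, the new demand is at most $D_{\rm tail}+2M$.

For large $M$, the total cost of all tests is at most
$$\frac M{100}+\frac M{128}+O(M^{2/13})\le \frac M{32}.$$
More than $M/2$ patterns survive, so Lemma 1 applies to them and yields $x'$. Carry out the replacements, and give all other patterns multiplicity zero. The patterns remain blocking, every increase in demand is covered by the corresponding reserve, and at most $M/2$ multiplicities are fractional. □

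**Algorithm 1: Rounding for the MRBP.**

1. Compute $x$ by Proposition 3, and put $Z=\lfloor|x|\rfloor+1$.
2. While the support of $x$ has size $M>8Z$, put $\eta=8Z/M$. Divide the entries in $(0,\eta]$ by $\eta$, apply Proposition 4 to them, and multiply the results by $\eta$.
3. While $x$ has fractional entries, apply Proposition 4 to these entries.
4. Sort all slots of the patterns with $x_p=1$, and fill the $j$-th largest slot with the $j$-th heaviest item.
5. Convert the resulting sets into a solution by Proposition 2.

*Proof of Theorem 1.* Throughout the algorithm, the patterns are blocking, the family is feasible, and $|x|\le Z$.

After an iteration of Step 2, at most $M/2$ entries lie in $(0,\eta)$, and at most $Z/\eta=M/8$ entries are $\eta$ or more. So the support shrinks to at most $5M/8$. The iteration loses at most $c_0\eta$. The values $\eta<1$ grow geometrically, so Step 2 loses $O(1)$ in total. Step 3 has at most $\log_2(8Z)+1$ iterations, each of which loses at most $c_0$.

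In Step 4, feasibility ensures that every slot receives an item at least as heavy as the slot. We obtain at least $z-O(\log z)$ disjoint blocking sets, and hence a solution with at least that many bins. In particular $z=O(\mathrm{OPT})$. Since $\mathrm{OPT}\le z+1$, the solution has at least $\mathrm{OPT}-O(\log\mathrm{OPT})$ bins.

It remains to keep the data small during the $O(\log n)$ calls of Proposition 4. Before and after each call, round all multiplicities down to multiples of $n^{-2}$. The support has size at most $n$, so this loses $O(1)$ in total. Only patterns with positive rounded multiplicity are written out, and by feasibility each has at most $n^3$ slots. Also round every slot up to the nearest item weight. This preserves feasibility, because $|\{i:w_i\ge\theta\}|$ is constant between consecutive weights.

The algorithm of Lemma 1 is repeated until it succeeds. Once its integral coordinates are known, the others can be recomputed as rationals of polynomial size by linear programming. For this we use the bound $q^{12}$ in (T4), which is all that Lemma 5 needs. The expected running time is therefore polynomial. □

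## 5. The Absolute Approximation Ratio

**Proposition 5.** *A solution with at least $\mathrm{OPT}-1$ bins can be found in time $2^{O(\mathrm{OPT}^2\log\mathrm{OPT})}$ times a polynomial in the input size.*

*Proof.* Any two bins of a solution together weigh more than $C$. So if some run of First-Fit uses $A$ bins, then $A\le\mathrm{OPT}\le2A$. By trying all values in this range, we may assume that $m=\mathrm{OPT}$ is known. If $n\le2m^2$, enumerate all assignments of items to bins.

Otherwise let $H$ consist of the $2m^2$ heaviest items, and let $\theta$ be the least weight in $H$. Some bin of an optimal solution contains at least $2m$ items of $H$. Set this bin aside. The other bins form a lazy sequence $(B_1,\dots,B_{m-1})$. Guess all sets $H_j=B_j\cap H$. Guess also the last index $e$ with $B_e\not\subseteq H$, where $e=0$ if there is none.

For $j<e$ put $t_j=\theta$. Let $t_e$ be the least weight in $H_{e+1}\cup\dots\cup H_{m-1}$, or $t_e=C$ if $e=m-1$. Since the sequence is lazy,
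$$w(B_j\setminus H)\ge v_j:=(C+1-t_j-w(H_j))^+\qquad(1\le j\le e).$$
Hence $\sum_jv_j\le w(I\setminus H)$. Lay the items of $I\setminus H$ end to end on a line, and mark consecutive intervals of lengths $v_1,\dots,v_e$. Add to $H_j$ the items that start in the $j$-th interval. They weigh at least $v_j-\theta$. Then add to each of these $e$ sets two items of $H$ from the bin set aside.

The $j$-th set now weighs at least $C+1-t_j+\theta$. This exceeds $C$ for $j<e$, and exceeds $C-t_e$ for $j=e$. Followed by $H_{e+1},\dots,H_{m-1}$, these sets form a lazy sequence of length $m-1$, and Proposition 1 applies. There are at most $m^{2m^2+1}$ guesses, and each outcome can be checked in polynomial time. □

The matching lower bound is an elementary reduction. Hardness results for the MRBP go back to [7], and we claim no priority for this one.

**Proposition 6.** *It is NP-hard to decide whether $\mathrm{OPT}\ge3$.*

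*Proof.* Take a PARTITION instance $a_1,\dots,a_k$ with sum $2T$, and let $d=2T+1$. Create items of weights $d+a_1,\dots,d+a_k$, and $k+3$ dummy items of weight $d$. Put $C=(k+2)d+T-1$, so that $w(I)=2(C+1)-d$.

The dummies do not all fit into one bin, so every solution has $w(B_1)\ge C+1-d$. If there are at least three bins, then $w(B_2)+w(B_3)\ge C+1$. Hence $w(B_1)=C+1-d=(k+1)d+T$. Reducing modulo $d$ shows that the numbers $a_i$ in $B_1$ sum to $T$.

Conversely, a subset with sum $T$ can be completed by dummies to a bin of weight $C+1-d$. No other item fits into this bin. The other items weigh $C+1$, so they need at least two more bins. □

*Proof of Theorem 2.* The first statement is Proposition 5, and the last follows from Proposition 6. For the second, run First-Fit-Increasing. Its number of bins $A$ satisfies $\mathrm{OPT}\le\frac65A+O(1)$ by [2]. So $A\ge\frac23\mathrm{OPT}$ once $A$ exceeds a suitable constant.

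Below that constant, the algorithm of Proposition 5 runs in polynomial time, and we return the better of the two solutions. If $\mathrm{OPT}\ge3$, then $\mathrm{OPT}-1\ge\frac23\mathrm{OPT}$. If $\mathrm{OPT}\le2$, every run of First-Fit is optimal. □

## 6. Relation Between the MRBP and Bin Packing

Consider a BP instance $J$ with capacity $Q$ and $3h$ items of integer sizes $0\le s_i\le Q$. Put $U=Q+1$. The associated MRBP instance has an item of weight $5U-s_i$ for each $i$, together with $h$ dummies of weight $4U$. Its capacity is $C=23U-Q-1$, so all weights exceed $C/6$. As in [5], a counting argument with integer scores controls the unintended bins.

**Proposition 7.** *If $J$ can be partitioned into triples that each fit into a bin, then $\mathrm{OPT}\ge h$. If $J$ has a fractional partition into such triples, then $z=h$. Any MRBP solution with $m$ bins gives, in polynomial time, a packing of $J$ into at most $h+40(h-m+1)$ bins.*

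*Proof.* Give each dummy the score 4 and every other item the score 5. The total score is $19h$. A set is blocking exactly when $\varphi\ge23U-Q$, and this bound exceeds $22U$.

A blocking set without dummies needs at least four items, so its score is at least 20. Now consider a set $S$ of score $\sigma$ that contains a dummy. Then $\varphi(S)=(\sigma+4)U-s(S)$, where $s(S)$ is the total BP size of its other items. If $S$ is blocking, then $\sigma\ge19$. Score 19 requires exactly one dummy and three other items, and such a set is blocking exactly when $s(S)\le Q$. Call the blocking sets of score 19 *standard*.

Every blocking set has score at least 19, so $z\le h$. A partition of $J$ into fitting triples gives $h$ disjoint standard sets. A fractional partition gives an LP solution of value $h$, by spreading each triple evenly over the $h$ dummies.

By Proposition 2, a solution with $m$ bins gives $h-d$ disjoint blocking sets, where $d=h-m+1\ge0$. If $t$ of them are not standard, then $19(h-d)+t\le19h$. So at least $h-20d$ of them are standard. Pack their triples into one bin each, and pack all other items singly. This uses at most $h+40d$ bins. □

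*Proof of Theorem 3.* For part 1, we use the following result of Doron-Arad [5, Theorem 1.1]. There is a constant $a>0$ such that, for $3h$ items with sizes in $(Q/4,Q/2)$, it is NP-hard to distinguish instances that fit into $h$ bins from instances that need more than $h+a\log^*h$ bins. By Proposition 7, the first case gives $h\le\mathrm{OPT}\le h+1$, and the second gives $\mathrm{OPT}<h+1-\frac a{40}\log^*h$.

For part 2, Ripatti [17, Theorem 1] constructs, for every large $h$, an instance of $3h$ items with sizes in $(Q/4,Q/2)$ that needs $h+\Omega(\sqrt{\log h/\log\log h})$ bins. Its configuration LP, without repeated items, has value $h$. An optimal LP solution is then a fractional partition into triples. Proposition 7 gives $z=h$ and the stated gap.

For part 3, take a BP instance with sizes above $Q/4$ and guess its optimum $h$. Add items of size zero until there are $3h$ items. The instance then has a partition into fitting triples, so $h\le\mathrm{OPT}\le h+1$. An MRBP solution with $h-o(\log h)$ bins gives a packing into $h+o(\log h)$ bins. □

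## 7. Conclusions and Future Work

Up to one bin, lazy bin packing is the problem of finding many disjoint blocking sets. The linear relaxation of that problem is within $O(\log\mathrm{OPT})$ of the optimum and can be rounded with the same error. The worst order for First-Fit can thus be approximated to the same additive order as the best packing is in [9].

The true integrality gap lies between $\Omega(\sqrt{\log z/\log\log z})$ and $O(\log z)$, and it remains open. Proposition 7 transfers lower bounds from BP to the MRBP, and it would be interesting to have a reduction in the other direction. The constants in Section 4 are very large, and we make no practical claim for Algorithm 1. Formulation (1), with pricing in $O(nC)$ time, is a natural basis for a branch-and-price method, which has yet to be tested.
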